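\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}

\title{Conditionally Optimal Approximation of Max-Sum Dispersion\\ with Quotas in Every Class of Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-dispersion problem asks for $k$ of $n$ given points with the largest sum of pairwise distances. A greedy algorithm approximates it within a factor $2$. Gao, Goswami, Karthik C.~S., Tsai, Tsai and Yang showed that this is optimal for general metrics under the Exponential Time Hypothesis (ETH). Their hard instances use the distances $1$ and $2$ in an arbitrary pattern, which many metrics do not allow. We ask what the best ratio is for a given class of metrics.

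We answer this for every class $\M$, for dispersion with quotas on a constant number of groups of points. We define a combinatorial parameter $\rho(\M)\in[1,2]$ and give a randomized polynomial-time $(\rho(\M)+\eps)$-approximation. Under randomized ETH, the ratio $\rho(\M)-\eps$ is impossible once the input may deviate from $\M$ by an arbitrarily small distortion, which our algorithm tolerates. We obtain the following consequences, all valid for $k$-dispersion without quotas.
\begin{itemize}
\item A ratio below $2$ is achievable for every class that robustly excludes at least one metric with distances $1$ and $2$. Thus the instances of Gao et al.\ are the only obstruction to beating greedy.
\item There are randomized polynomial-time approximation schemes for $\ell_p$ in unbounded dimension, for each fixed $1\le p<\infty$, and for shortest-path metrics of weighted graphs that exclude a fixed minor.
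\item Ptolemaic metrics, which include all CAT(0) spaces, admit the ratio $\sqrt2+\eps$. Under randomized ETH, they do not admit $\sqrt2-\eps$.
\end{itemize}
\end{abstract}

\section{Introduction}

A user who asks for several good solutions to a problem usually wants them to be far apart. The right notion of distance depends on the application. It may be a Hamming distance between edge sets, a norm on feature vectors, or travel time in a road network. Gao et al.~\cite{Gao} therefore allow an arbitrary metric on the solutions, and they base their framework on the $k$-dispersion problem. Greedy insertion loses a factor $2$ on this problem. They prove that under ETH no polynomial-time algorithm does better in general, and offer this as evidence that the factor $2$ in their applications is tight.

That lower bound encodes an arbitrary graph by giving edges length $2$ and non-edges length $1$. A particular application, however, comes with a particular kind of metric, which may be unable to encode graphs in this way. Indeed, metrics of negative type, such as Hamming distance, have an approximation scheme~\cite{CEZ16}, and so do doubling metrics~\cite{CEM}. These algorithms depend on the geometry of the respective class. They do not tell us \textbf{which property of a metric determines how well diversity can be maximized in it}. That is the question studied here.

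\subsection{Our Contributions}

We consider explicitly given metrics. We allow the points to be divided into a constant number of groups, with a prescribed number of points to be chosen from each. One group gives ordinary $k$-dispersion.

A \emph{template} specifies, for every two of $h$ kinds of points, a short distance and a long distance. It \emph{occurs} in a class $\M$ if every pattern of short and long distances can be realized in $\M$ with arbitrarily small distortion. Let $\rho(\M)$ be the supremum, over these templates, of the ratio between the average long and the average short distance. The precise definition is in Section~\ref{sec:problem}.

Our main result, Theorem~\ref{thm:main}, says that $\rho(\M)$ is the approximation threshold of dispersion with quotas on $\M$. The upper bound is unconditional, and its algorithm is randomized. The lower bound assumes randomized ETH and allows an arbitrarily small distortion of the input. The class $\M$ is arbitrary. It affects the algorithm only through the size of one fixed graph, and we give no explicit bound on the resulting exponent in the running time.

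The theorem turns the design of an algorithm into a question about finite subspaces, which is often easy. For instance, averaging Ptolemy's inequality shows that $\rho\le\sqrt2$ for Ptolemaic metrics. To our knowledge, no polynomial-time ratio below $2$ was previously known for these metrics, for minor-free graph metrics, or for $\ell_p$ in unbounded dimension with general $p<\infty$.

\subsection{Test Graphs and Flexible Copies}

\noindent\textbf{Test graphs.} Take a sparse random graph $H$ of large constant size, and place its vertices on points of the input so that its edges are long. If the non-edges were shorter by a factor exceeding $\rho(\M)$, the regularity lemma would yield a template that is too good. So every such placement is itself a diverse set, although only of constant size.

\noindent\textbf{Flexible copies.} We need $k$ points, and $k$ may grow with $n$. We therefore look for a random placement in which each vertex can move to many more than $k$ points while the other vertices stay fixed. Non-adjacent vertices move independently, so the alternative positions form a large set whose average distance is that of the non-edges.

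The main difficulty is that different vertices can have vastly different numbers of alternatives. We deal with this by a randomized reweighting procedure, in which the cost of each guess is proportional to the progress it makes. We then replicate the less mobile vertices along a tree. If no flexible placement is found, the procedure instead confines a constant fraction of the optimal solution to $O(k)$ points, where sampling suffices.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} states the main theorem. Section~\ref{sec:reduction} proves it. Sections~\ref{sec:two}--\ref{sec:ptolemy} contain the applications, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

For general metrics, Ravi, Rosenkrantz and Tayi~\cite{RRT} gave a $4$-approximation, and Hassin, Rubinstein and Tamir~\cite{HRT} gave a $2$-approximation. Birnbaum and Goldman~\cite{BG} proved the ratio $2$ for greedy insertion. Local search gives essentially the same ratio under a matroid constraint, of which quotas are a special case~\cite{AMT,BJLY}. Matching hardness is known under a planted clique assumption~\cite{BJLY} and under ETH~\cite{Gao}. Abboud et al.~\cite{ACLM} gave related lower bounds and a quasi-polynomial approximation scheme for $k$-dispersion in all metrics.

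The closest polynomial-time results are the schemes for negative type by Cevallos, Eisenbrand and Zenklusen~\cite{CEZ16,CEZ19}, and for doubling metrics by Cevallos, Eisenbrand and Morell~\cite{CEM}. The former cover $\ell_p$ for $1\le p\le2$. They also handle arbitrary matroids, which we do not. Hanaka et al.~\cite{Hanaka} apply them to diverse solutions of combinatorial problems; see~\cite{EB} for a survey of that area.

\noindent\textbf{Techniques.} Our lower bound extends the reduction of~\cite{Gao} to several kinds of points. The separate treatment of outliers is in the spirit of~\cite{CEM,ACLM}. Guessing a logarithmic sample and then solving a linear program goes back to Arora, Karger and Karpinski~\cite{AKK}. Our reweighting is a multiplicative-weights analogue of the container method of Kleitman and Winston~\cite{KW}. The replication step is a form of dependent random choice~\cite{FS}, and our Ramsey argument is a simple case of the partite construction~\cite{NR}. The goal of one conditionally optimal algorithm for a whole family of problems follows Raghavendra's work on constraint satisfaction~\cite{Rag}.

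\section{Problem Statement}\label{sec:problem}

\begin{definition}[Dispersion with Quotas]
The input is an $n$-point metric space $(X,d)$ with rational distances, a partition of $X$ into groups $X_1,\dots,X_g$, and integers $0\le k_j\le|X_j|$ with sum $k$. A set $S$ is \emph{feasible} if $|S\cap X_j|=k_j$ for all $j$. The goal is to maximize $W(S)=\sum_{\{x,y\}\subseteq S}d(x,y)$ over feasible sets. The case $g=1$ is \emph{$k$-dispersion}.
\end{definition}

\begin{definition}[Class of Metrics]
A \emph{class} $\M$ is any family of metric spaces. For $\delta\ge0$, let $\M_\delta$ consist of the finite metric spaces $(X,d)$ for which there are $(Y,d_Y)\in\M$, $f:X\to Y$ and $\lambda>0$ such that, for all $x,y\in X$,
\[
d(x,y)\le\lambda\,d_Y(f(x),f(y))\le(1+\delta)\,d(x,y).
\]
\end{definition}

Thus $\M_0$ consists of the rescaled finite subspaces of members of $\M$. Algorithms receive only the distances, and not the map $f$.

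\begin{definition}[Template]
A \emph{template} with $h$ parts is a pair $(L,U)$ of symmetric $h\times h$ matrices with $0<L_{ab}\le U_{ab}$ and $L_{aa}=U_{aa}$. Let $G$ be a finite $h$-partite graph with parts $V_1,\dots,V_h$. For distinct $v\in V_a$ and $w\in V_b$, put
\[
d_G(v,w)=\begin{cases}U_{ab}&\text{if $vw$ is an edge,}\\ L_{ab}&\text{otherwise.}\end{cases}
\]
The template \emph{occurs} in $\M$ if $d_G\in\M_\delta$ for every such $G$ and every $\delta>0$. Its \emph{ratio} is $\bar U/\bar L$, where a bar denotes the average of all $h^2$ entries. We let $\rho(\M)$ be the supremum of the ratios of the templates that occur in $\M$, or $1$ if none occurs.
\end{definition}

Take distinct vertices $v\in V_a$, $w\in V_b$ and $z\in V_c$, with $vw$ as the only edge (and no edge if $a=b$). The triangle inequality shows that every occurring template satisfies
\begin{equation}\label{eq:triangle}
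U_{ab}\le L_{ac}+L_{cb}\qquad\text{for all }a,b,c.
\end{equation}
Averaging gives $\rho(\M)\le2$. Every $\lambda\in[1,2]$ is attained, by the class of metrics whose nonzero distances lie in $[1,\lambda]$.

\emph{Randomized ETH} is the hypothesis that no bounded-error randomized algorithm solves 3-SAT in time subexponential in the number of variables.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\M$ be a class of metrics and let $\rho=\rho(\M)$.
\begin{enumerate}
\item For all constants $\eps>0$, $\delta\in[0,1]$ and $g$, dispersion with quotas on $g$ groups has a randomized polynomial-time $((1+\delta)\rho+\eps)$-approximation on $\M_\delta$.
\item Assume randomized ETH and let $0<\eps<\rho-1$. There is a constant $g$ such that, for every $\delta>0$, the problem with $g$ groups has no randomized polynomial-time $(\rho-\eps)$-approximation on $\M_\delta$.
\end{enumerate}
\end{theorem}

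Logarithms are to base $2$. For distributions $\mu,\nu$ on $X$, we write $d(\mu,\nu)$ for the expected distance between independent samples. In this notation, a point stands for its point mass and a set stands for its uniform distribution. The \emph{atoms} of $\mu$ are the values $\mu(x)$. We will often use the fact that a random variable $Y\in[0,1]$ satisfies $\Pr[Y\ge\E Y-\eps]\ge\eps$.

\section{The Reduction: Templates, Test Graphs and Flexible Copies}\label{sec:reduction}

\subsection{Hardness from Templates}

\begin{theorem}[Manurangsi~\cite{Man}]\label{thm:dks}
Assume randomized ETH and fix $\eta>0$. Given a graph $G$ and an integer $\kappa$, no randomized polynomial-time algorithm distinguishes the case that $G$ has a $\kappa$-clique from the case that every $\kappa$ vertices span at most $\eta\binom\kappa2$ edges.
\end{theorem}

The result is stated in~\cite{Man} for deterministic algorithms under ETH. Its reduction from 3-SAT gives the randomized form as well. The next lemma implies part~2 of Theorem~\ref{thm:main}.

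\begin{lemma}\label{lem:hard}
Assume randomized ETH. If a template with $h$ parts occurs in $\M$ and $1<c<\bar U/\bar L$, then for every $\delta>0$ the problem with $h$ groups has no randomized polynomial-time $c$-approximation on $\M_\delta$.
\end{lemma}

\begin{proof}
First make the entries rational by increasing each by an amount in $[\tau,2\tau]$, keeping equal entries equal. For small $\tau$ this preserves $L\le U$, the triangle inequality, membership in $\M_\delta$, and $\bar U/\bar L>c$.

Let $(G,\kappa)$ be an instance from Theorem~\ref{thm:dks}. We may assume $\kappa\ge1/\eta$, since otherwise we can search for the clique. Let the $h$ groups be copies of $V(G)$, each with quota $\kappa$. Join two vertices in different groups if they are equal or adjacent in $G$, and assign distances by the template.

A $\kappa$-clique, chosen in every group, has value at least $(1-\eta)\kappa^2h^2\bar U/2$. In the other case, every set of at least $\kappa$ vertices of $G$ has edge density at most $\eta$, by averaging. So the points chosen in any two groups have at most $2\eta\binom{2\kappa}2+\kappa\le5\eta\kappa^2$ joined pairs. Every feasible set then has value at most $\kappa^2h^2(\bar L+5\eta\bar U)/2$. For small $\eta$, the two values differ by a factor larger than $c$.
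\end{proof}

The rest of this section proves part~1. We write $\rho'=(1+\delta)\rho\le4$.

\subsection{The Test Graph}

Let $H$ be an $h$-partite graph with parts $V_1,\dots,V_h$ of size $m$, with at least one edge between any two parts. For a distance function $d$ on $V(H)$, define
\[
A_H(d)=\avg_{a\ne b}\ \avg_{\substack{v\in V_a,\,w\in V_b\\ vw\in E(H)}}d(v,w),
\qquad
A(d)=\avg_{a\ne b}\ \avg_{v\in V_a,\,w\in V_b}d(v,w).
\]
The following lemma is the only place where the analysis of the algorithm uses $\M$.

\begin{lemma}[Test Graph]\label{lem:test}
Let $0<\eps<1$ and $h\ge1+1/\eps$. There is such a graph $H$, with at most $\eps m^2$ edges between any two parts, such that every metric $d\in\M_\delta$ on $V(H)$ of diameter at most $1$ satisfies
\[
A_H(d)\le\rho'A(d)+14\eps .
\]
\end{lemma}

We use two standard facts about edge-colored graphs; see~\cite{KS}. The first is the regularity lemma. For $\gamma>0$, the parts of an $h$-partite graph with boundedly many colors can each be split into the same bounded number of nearly equal clusters, so that all but a $\gamma$ fraction of the pairs of clusters from different parts are $\gamma$-regular in every color.

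The second is the embedding lemma. Fix $\theta>0$ and the sizes of the parts of an $h$-partite vertex set. Suppose that clusters $C_1,\dots,C_h$ are large enough and pairwise $\gamma$-regular in every color, for small enough $\gamma$. Prescribe for each pair of vertices from different parts $a,b$ a color of density at least $\theta$ in $(C_a,C_b)$. Then some injection that maps each part $a$ into $C_a$ realizes all the prescribed colors.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
It suffices to prove $A_H(d)\le\rho A(d)+7\eps$ for $d\in\M_0$ of diameter at most $1$. For $d\in\M_\delta$, we can then take $d'\in\M_0$ with $d\le d'\le(1+\delta)d$ and apply this bound to $d'/2$.

Put $p=\eps/2$. Choose graphs $H_m$ in which all $B\subseteq V_a$ and $B'\subseteq V_b$, with $a\ne b$, are joined by $p|B||B'|+o(m^2)$ edges. Random graphs have this property. Suppose that for infinitely many $m$ some metric violates the claimed bound for $H_m$. We derive a contradiction in three steps.

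\medskip\noindent\emph{Step 1: distances between parts.}
Fix an integer $q\ge1/\eps$, and give each pair $vw$ the color $\lfloor q\,d(v,w)\rfloor/q$. Apply the regularity lemma with parameter $\gamma$, and pick a cluster $C_a\subseteq V_a$ uniformly and independently for each $a$. Call a color \emph{frequent} in $(C_a,C_b)$ if its density is at least $\theta=p\eps/(q+1)$. Let $L_{ab}$ and $U_{ab}$ be the smallest and largest frequent colors.

The infrequent colors cover at most a $p\eps$ fraction of $C_a\times C_b$. Hence the mean of $d$ on $C_a\times C_b$ is at least $L_{ab}-\eps$. The graph $H_m$ has density $p+o(1)$ on $C_a\times C_b$. Hence the mean of $d$ on its edges there is at most $U_{ab}+1/q+2\eps\le U_{ab}+3\eps$.

Averaged over $a\ne b$ and over the choice of clusters, these two means are $A(d)+o(1)$ and $A_H(d)+o(1)$. As $\rho\le2$, we get $\E\avg_{a\ne b}(U_{ab}-\rho L_{ab})\ge2\eps-o(1)$. The chosen clusters are pairwise regular except with probability $h^2\gamma$. So for small $\gamma$ and large $m$, some pairwise regular choice satisfies
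\begin{equation}\label{eq:violation}
\avg_{a\ne b}\,(U_{ab}-\rho L_{ab})\ge3\eps/2 .
\end{equation}

There are finitely many choices for these entries. So one choice arises for arbitrarily small $\gamma$ and arbitrarily large clusters. By the embedding lemma, every $h$-partite graph $G$ then has a \emph{realization}. This is a metric in $\M_0$ on $V(G)$, of diameter at most $1$, in which the edges between parts $a\ne b$ have color $U_{ab}$ and the non-edges have color $L_{ab}$.

\medskip\noindent\emph{Step 2: distances within parts.}
We show by induction on $a$ that every $G$ has a realization in which each of the first $a$ parts is monochromatic. Let $s$ be the size of part $a$ of $G$. By Ramsey's theorem, there is a set $B$ in which every coloring of pairs with $q+1$ colors has a monochromatic $s$-subset. Build a graph $G'$ whose part $a$ is $B$. For each $s$-subset of $B$, add new vertices to the other parts that complete it to an induced copy of $G$. Realize $G'$ with its first $a-1$ parts monochromatic. The copy of $G$ on a monochromatic $s$-subset of $B$ is the required realization.

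Moreover, a single choice of the $h$ colors within the parts works for all $G$. Otherwise each of the finitely many choices would fail for some graph, and the disjoint union of these graphs would fail for all choices. Use these colors as the diagonal entries $L_{aa}=U_{aa}$.

\medskip\noindent\emph{Step 3: the limit.}
Let $q\to\infty$ along a subsequence on which $L$ and $U$ converge. The limit matrices have entries in $[0,1]$ and satisfy~\eqref{eq:violation}. Every $d_G$ is now a limit of metrics in $\M_0$, so~\eqref{eq:triangle} holds. In particular,
\[
L_{aa}\le2L_{ab}\qquad\text{and}\qquad U_{ab}\le L_{aa}+L_{ab}.
\]
If $L_{aa}=0$, then $U_{ab}=L_{ab}$ for all $b$. The parts with $L_{aa}>0$, if there are any, have only positive entries between them. They therefore form a template that occurs in $\M$. Since $\rho\ge1$, it follows that $\sum_{a,b}(U_{ab}-\rho L_{ab})\le0$. Each diagonal term is at least $-1$, so
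\[
\avg_{a\ne b}(U_{ab}-\rho L_{ab})\le\frac1{h-1}\le\eps .
\]
This contradicts~\eqref{eq:violation}.
\end{proof}

\subsection{Finding Flexible Copies}

A \emph{pattern} is a graph on $N$ vertices, with a set of allowed points of $X$ for each vertex and a set of allowed pairs of points for each edge. A \emph{copy} is a tuple $(x_v)\in X^N$ that satisfies all these constraints. The next lemma does not involve distances.

\begin{lemma}[Flexible Copies]\label{lem:flex}
For all $N\ge1$ and $\eta,\eps>0$, there are constants $C,\eta'>0$ and a randomized polynomial-time algorithm with the following property. Its input is a pattern on $N$ vertices and an integer $k\le n$. Suppose that some unknown $T\subseteq X$ with $|T|\le k$ has at least $\eta k^N$ copies in $T^N$. Then, with probability at least $n^{-O(1)}$, the output is one of the following.
\begin{enumerate}
\item[(a)] A set of at most $Ck$ points that contains at least $\eta'k$ points of $T$.
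\item[(b)] A polynomial-time sampler that succeeds with probability at least $n^{-O(1)}$. On success it returns a copy $(x_v)$ and, for each $v$, an explicit distribution $\mu_v$ on the points allowed for $v$. Conditioned on success:
\begin{enumerate}
\item[(i)] with probability at least $1-\eps$, all atoms of all $\mu_v$ are at most $\eps/k$;
\item[(ii)] given $\mu_v$ and $(x_w)_{w\ne v}$, the point $x_v$ has law $\mu_v$;
\item[(iii)] for distinct non-adjacent $v,w$, given $\mu_v$ and $\mu_w$, the pair $(x_v,x_w)$ has law $\mu_v\times\mu_w$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be a negative power of two with $4\beta N^2\le\eps$. Let $\ell_0$ be a power of two that is sufficiently large in terms of $N,\eta,\eps$ and $\beta$. Put $C=2^{\ell_0}$ and $\eta'=\eta/(2N)$.

The algorithm maintains positive weights $\pi$ on $X$, and positive weights $\pi_i$ on $X^i$ for $0\le i<N$. Each of these has total mass at most $1$ and is initially the uniform distribution. A draw from $\pi$ fails with the leftover probability.

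A point $x$ is \emph{heavy} if $\pi(x)>2^{-\ell_0}/k$. There are at most $Ck$ heavy points. The \emph{level} $\ell(x)$ of any other point is the largest power of two $\ell$ with $\pi(x)\le2^{-\ell}/k$. Thus
\begin{equation}\label{eq:level}
\ell(x)\ge\ell_0\qquad\text{and}\qquad 2^{-2\ell(x)}/k<\pi(x)\le2^{-\ell(x)}/k .
\end{equation}

Given an ordering of the vertices of the pattern, we define \emph{rich} sequences of points by downward induction on their length. A sequence of length $N$ is rich if it is a copy, has no heavy point, and has nonincreasing levels. A shorter sequence $y$ is rich if, for some level $\ell$, the set
\[
\Gamma_\ell(y)=\{z:\ \ell(z)=\ell\text{ and $(y,z)$ is rich}\}
\]
has $\pi(\Gamma_\ell(y))\ge2^{-\beta\ell}$. All other sequences are \emph{poor}. Richness can be computed in polynomial time. Every rich sequence is a prefix of a rich sequence of length $N$.

Call the weights \emph{good} if at least $\eta'k$ points of $T$ are heavy, or if the empty sequence is rich for some ordering.

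\medskip\noindent\emph{Step 1: reaching good weights.}
An update chooses an ordering and an index $i\in\{1,\dots,N\}$ uniformly at random. For a point $z$ that is not heavy, let
\[
R(z)=\{y\in X^{i-1}:\ \text{$y$ is poor and $(y,z)$ is rich}\}.
\]
Call $z$ \emph{popular} if $\pi_{i-1}(R(z))\ge2^{-\beta\ell(z)/2}$, and \emph{unpopular} otherwise. For every level $\ell$,
\[
\sum_{z:\,\ell(z)=\ell}\pi(z)\,\pi_{i-1}(R(z))=\sum_{y\text{ poor}}\pi_{i-1}(y)\,\pi(\Gamma_\ell(y))\le2^{-\beta\ell}.
\]
So the popular points of level $\ell$ have $\pi$-mass at most $2^{-\beta\ell/2}$. The update performs one of two operations, chosen by a fair coin.
\begin{itemize}
\item[(A)] Multiply $\pi(z)$ by $2^{\beta\ell(z)/4}$ for every popular $z$, and then halve $\pi$.
\item[(B)] Draw $z$ from $\pi$. If $z$ is unpopular, multiply $\pi_{i-1}$ by $2^{\beta\ell(z)/2}$ on $R(z)$, and then halve $\pi_{i-1}$.
\end{itemize}
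Both operations keep the total masses at most $1$. For (A), this holds because $\sum_{\ell\ge\ell_0}2^{-\beta\ell/4}\le1$.

We measure progress by
\[
\Phi=\frac1k\sum_{x\in T}\log\frac1{\pi(x)}+\sum_{j=0}^{N-1}\frac1{k^j}\sum_{y\in T^j}\log\frac1{\pi_j(y)} .
\]
This potential is nonnegative and is initially at most $N^2\log n$. A halving increases it by at most $1$. We claim that there is a constant $K$ with the following property.
\begin{quote}
If the weights are not good, then for some $D\ge1$ the next update decreases $\Phi$ by at least $D$ with probability at least $2^{-KD}$.
\end{quote}

Indeed, fewer than $\eta'k$ points of $T$ are heavy, so at least $\eta k^N/2$ copies in $T^N$ contain no heavy point. Some ordering sorts at least a $1/N!$ fraction of these by level. The sorted copies are rich and the empty sequence is poor. So each of them has a poor prefix followed by a rich one.

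Put $\eta_1=\eta/(2N\cdot N!)$. For some $i$ there are at least $\eta_1k^i$ pairs $(y,z)\in T^{i-1}\times T$ with $y\in R(z)$. Hence at least $\eta_1k/2$ points $z\in T$ are \emph{useful}, meaning that
\[
|R(z)\cap T^{i-1}|\ge\eta_1k^{i-1}/2 .
\]
The update chooses this ordering, this index, and a specified operation with constant probability. There are two cases.

If at least half of the useful points are popular, operation (A) decreases $\Phi$ by at least $\eta_1\beta\ell_0/16-1\ge1$. We take $D=1$.

Otherwise at least $\eta_1k/4$ useful points are unpopular. The reciprocals of the possible levels sum to at most $1$, so some level $\ell$ contains at least $\eta_1k/(4\ell)$ of these points. By~\eqref{eq:level}, their $\pi$-mass is at least $\eta_12^{-2\ell}/(4\ell)\ge2^{-3\ell}$. If operation (B) draws one of them, $\Phi$ decreases by at least $\eta_1\beta\ell/4-1\ge\eta_1\beta\ell/8$. We take $D=\eta_1\beta\ell/8\ge1$. This proves the claim.

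By induction on $\lfloor\Phi\rfloor$, weights of potential $\Phi$ become good within $\lfloor\Phi\rfloor$ updates with probability at least $2^{-K\Phi}$. The algorithm performs a uniformly random number of updates between $0$ and $N^2\log n$. It thus ends with good weights with probability at least $n^{-O(1)}$. No update reduces a weight by more than half, so all levels are $O(\log n)$.

If the empty sequence is poor for every ordering, we output the heavy points, which gives (a). Otherwise we fix an ordering for which it is rich, and construct a sampler.

\medskip\noindent\emph{Step 2: fixing the levels.}
To each rich sequence $y$ of length $i-1$ we assign a \emph{signature} $(\ell_i,\dots,\ell_N)$. For sequences of length $N$ it is empty. For shorter $y$, choose $\ell_i$ with $\pi(\Gamma_{\ell_i}(y))\ge2^{-\beta\ell_i}$. The sequences $(y,z)$ with $z\in\Gamma_{\ell_i}(y)$ already have signatures, whose entries are powers of two between $\ell_0$ and $\ell_i$. There are at most $(\log\ell_i)^N\le2^{\beta\ell_i}$ such signatures. So one of them, $(\ell_{i+1},\dots,\ell_N)$, is shared by a set $J(y)\subseteq\Gamma_{\ell_i}(y)$ with
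\[
\pi(J(y))\ge2^{-2\beta\ell_i}.
\]
This defines the signature of $y$. From now on, $\ell_1\ge\dots\ge\ell_N$ is the signature of the empty sequence.

\medskip\noindent\emph{Step 3: the sampler.}
Take a rooted tree with its root at depth $1$, in which each node of depth $i<N$ has $\ell_i/\ell_{i+1}$ children. It has $\ell_1/\ell_i$ nodes at depth $i$, and $O(\log n)$ nodes in total. Label the nodes by independent draws from $\pi$. The sampler \emph{succeeds}, an event we call $\mathcal E$, if every label at depth $i$ has level $\ell_i$ and every root-to-leaf path carries a copy.

Success is guaranteed if the label of each node lies in $J(y)$, where $y$ is the sequence of labels of its ancestors. Exposing the labels from the root downwards, we get
\[
Z:=\Pr[\mathcal E]\ge\prod_{i=1}^N\bigl(2^{-2\beta\ell_i}\bigr)^{\ell_1/\ell_i}=2^{-2\beta N\ell_1}\ge n^{-O(1)}.
\]

The event $\mathcal E$ is a conjunction of constraints. Each concerns either one node, or a node and an ancestor whose depths correspond to an edge of the pattern. For a node $u$, let $B_u$ be the set of labels that satisfy all constraints involving $u$, given the other labels. Let $\mu_u$ be $\pi$ conditioned on $B_u$. Given $\mathcal E$ and all other labels, the label of $u$ has law $\mu_u$. If two nodes share no constraint, then given $\mathcal E$ and all remaining labels, their labels are independent with these laws.

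The sampler returns the labels and the distributions on one fixed root-to-leaf path. Properties (ii) and (iii) follow.

To prove (i), fix a depth $i$, and let $\omega$ denote the labels at all other depths. Nodes of depth $i$ share no constraint. So on $\mathcal E$ we have $\Pr[\mathcal E\mid\omega]=\prod_u\pi(B_u)$, where $u$ ranges over the nodes of depth $i$. Also,
\[
\E\Bigl[\frac1{\Pr[\mathcal E\mid\omega]}\Bigm|\mathcal E\Bigr]\le\frac1Z .
\]
Jensen's inequality gives
\[
\sum_u\E\Bigl[\log\frac1{\pi(B_u)}\Bigm|\mathcal E\Bigr]\le\log\frac1Z\le2\beta N\ell_1 .
\]
The $\ell_1/\ell_i$ terms are equal by the symmetry of the tree, so each is at most $2\beta N\ell_i$. By Markov's inequality, $\pi(B_u)\ge2^{-\ell_i/2}$ except with conditional probability $4\beta N$. In that case~\eqref{eq:level} bounds the atoms of $\mu_u$ by $2^{-\ell_i/2}/k\le\eps/k$. A union bound over the $N$ nodes of the path proves (i).
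\end{proof}

\subsection{Instances of Bounded Diameter}

In the next two proofs, $S^*$ is an optimal solution, and
\[
\Delta=d(S^*,S^*)=2W(S^*)/k^2 .
\]
To \emph{guess} is to choose uniformly among polynomially many possibilities.

\begin{proposition}\label{prop:additive}
Fix $\eps>0$, $\delta\in[0,1]$ and $g$. On instances in $\M_\delta$ of diameter at most $1$, a randomized polynomial-time algorithm returns, with probability at least $n^{-O(1)}$, a feasible $S$ with
\[
\rho'W(S)\ge W(S^*)-\eps k^2 .
\]
\end{proposition}

\begin{proof}
It suffices to achieve the error $O(\eps)k^2$, with an absolute implied constant, for small rational $\eps$. Let $h=\lceil5g/\eps\rceil$, and take $H$ from Lemma~\ref{lem:test}. We may assume that $k$ exceeds any given constant, since otherwise we can enumerate all solutions.

The algorithm runs for a constant number of rounds. It maintains a \emph{pool} $P\subseteq X$ of size $O(k)$, initially empty. A round proceeds as follows.

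\medskip\noindent\emph{Assigning cells to parts.}
The groups and the pool cut $S^*$ into at most $2g$ cells. We have $\sum_Q\lfloor(h+2g)|Q|/k\rfloor\ge h$, where $Q$ ranges over the cells. So we can assign a cell $Q_a$ to each part $V_a$ of $H$, in such a way that
\begin{equation}\label{eq:cells}
\text{each cell $Q$ is used at most $(h+2g)|Q|/k$ times.}
\end{equation}
In particular, $|Q_a|\ge k/(h+2g)$. The average of the uniform distributions on the $Q_a$ is within total variation distance $2g/h$ of the uniform distribution on $S^*$. Therefore
\[
\avg_{a\ne b}d(Q_a,Q_b)\ge\Delta-\frac{4g}h-\frac1h\ge\Delta-\eps .
\]
Call the part $V_a$ and its vertices \emph{pooled} if $Q_a\subseteq P$, and \emph{free} otherwise. For each $a$, we guess the group of $Q_a$, its size, and whether it lies in $P$.

\medskip\noindent\emph{Pooled parts.}
For each pooled part $V_a$, draw $t=\lceil\eps^{-2}\ln(4n)\rceil$ independent uniform points of $P$. They all lie in $Q_a$ with probability $(|Q_a|/|P|)^t\ge n^{-O(1)}$. Conditioned on this, Hoeffding's inequality shows that with probability at least $1/2$ the sample estimates $d(x,Q_a)$ within $\eps$ for every $x\in X$.

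By linear programming, find a distribution $\nu_a$ on the group of $Q_a$, with atoms at most $1/|Q_a|$, such that every $d(x,\nu_a)$ is within $\eps$ of its estimate. The uniform distribution on $Q_a$ shows that this program is feasible. Thus
\[
|d(x,\nu_a)-d(x,Q_a)|\le2\eps\qquad\text{for all }x\in X.
\]

\medskip\noindent\emph{Free parts.}
Let $N$ be the number of free vertices. Consider placements of these vertices on points of $X$, with each pooled vertex of $V_a$ regarded as located at the distribution $\nu_a$. The \emph{value} of a placement is $A_H$ of the resulting distances.

Place each free vertex of $V_a$ independently and uniformly in $Q_a$. The expected value is at least $\Delta-5\eps$. So with probability at least $\eps$, the value is at least $\Delta-6\eps$. Record $\lfloor d(\cdot,\cdot)/\eps\rfloor$ for every edge of $H$. There are constantly many possible records, so one record arises with constant probability together with a value of at least $\Delta-6\eps$. We guess this record.

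The record and the groups define a pattern on the free vertices. Edges to pooled vertices become constraints on single vertices. Every copy of the pattern has value at least $\Delta-7\eps$. For $T=S^*\setminus P$, at least $\eta k^N$ copies lie in $T^N$, where $\eta>0$ depends only on $\eps$, $g$ and $H$.

Apply Lemma~\ref{lem:flex}, taking the worst of its constants $C,\eta'$ over $N\le|V(H)|$. If it returns a set, we add this set to $P$ and start a new round. When all random choices are correct, each such round adds at most $Ck$ points to $P$, among them at least $\eta'k$ new points of $S^*$. This can happen at most $1/\eta'$ times. Hence, with probability at least $n^{-O(1)}$, one of the first $1/\eta'+1$ rounds returns a sampler as in (b). If $N=0$, we use the trivial sampler.

\medskip\noindent\emph{A fractional solution.}
Run the sampler and condition on its success. For each pooled $v\in V_a$, put $\mu_v=\nu_a$ and draw $x_v$ from it independently. Let $d_x(v,w)=d(x_v,x_w)$. Then $\E A_H(d_x)\ge\Delta-7\eps$.

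Let $\mathcal F$ be the event in (i). By (ii), and since $\nu_a$ has atoms at most $(h+2g)/k$, the probability that $\mathcal F$ holds and two of the points $x_v$ coincide is at most $|V(H)|^2(h+2g)/k\le\eps$. When the points are distinct, Lemma~\ref{lem:test} applies to $d_x$. Consequently
\[
\rho'\,\E A(d_x)\ge\Delta-O(\eps).
\]

Let $\mu$ be the average of $\mu_v$ over all $v\in V(H)$. By (ii) and (iii), distinct non-adjacent vertices satisfy $\E\,d(x_v,x_w)=\E\,d(\mu_v,\mu_w)$. At most an $\eps$ fraction of the pairs between any two parts are adjacent. So
\[
\E A(d_x)\le\E\,d(\mu,\mu)+\eps+\frac1{h-1}.
\]
Apply the fact from the end of Section~\ref{sec:problem} to $d(\mu,\mu)\mathbf 1_{\mathcal F}$. We find that, with probability at least $\eps$,
\begin{equation}\label{eq:fractional}
\rho'\,d(\mu,\mu)\,\mathbf 1_{\mathcal F}\ge\Delta-O(\eps).
\end{equation}
If $\mathcal F$ fails while~\eqref{eq:fractional} holds, then $\Delta=O(\eps)$ and any feasible set will do. So assume that $\mathcal F$ holds.

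Each group contains at most one cell inside $P$. By~\eqref{eq:cells} and (i),
\[
k\mu(x)\le1+2g/h+\eps\le1+2\eps
\qquad\text{and}\qquad
k\mu(X_j)\le(1+2g/h)k_j .
\]
Thus $y=k\mu/(1+2\eps)$ satisfies $y\in[0,1]^X$ and $y(X_j)\le k_j$ for all $j$.

\medskip\noindent\emph{Rounding.}
Include each point $x$ in a set $S'$ independently with probability $y(x)$. Then
\[
\E W(S')=\frac{k^2d(\mu,\mu)}{2(1+2\eps)^2}.
\]
Delete points from groups that exceed their quotas, and add arbitrary points to the other groups until the set is feasible. Additions do not decrease $W$, and each deletion decreases it by at most $|S'|$. Each $|S'\cap X_j|$ has mean at most $k_j$ and variance at most $k$. By Cauchy--Schwarz, the expected loss is $O(gk^{3/2})\le\eps k^2$. With probability at least $\eps$, the resulting set $S$ has $W(S)\ge\E W(S)-\eps k^2$. Together with~\eqref{eq:fractional}, this gives $\rho'W(S)\ge k^2\Delta/2-O(\eps)k^2$.
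\end{proof}

\subsection{Removing Outliers}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Assume $k\ge2$. Choose $o\in S^*$ with $d(o,S^*)\le\Delta$. Write $r(x)=d(o,x)$ and $r(S)=\sum_{x\in S}r(x)$. We first show that
\begin{equation}\label{eq:radius}
r(S)\le5k\Delta\qquad\text{for every feasible }S.
\end{equation}
Pair the points $s_i$ of $S$ with the points $s_i^*$ of $S^*$ within groups, pairing common points with themselves. Choosing one point from each pair at random gives a feasible set. Hence
\[
\frac{k^2\Delta}2=W(S^*)\ge\frac14\sum_{i\ne j}d(s_i^*,s_j)\ge\frac{k-1}4\bigl(r(S)-r(S^*)\bigr).
\]
Since $r(S^*)\le k\Delta$, this proves~\eqref{eq:radius}.

Let $B=\{x:r(x)\le\Delta/\eps\}$. By Markov's inequality, $|S^*\setminus B|\le\eps k$. Guess the ball $B$ with its center $o$, and guess the numbers $f_j=|(S^*\setminus B)\cap X_j|$. Let $F$ consist of the $f_j$ points of $X_j\setminus B$ with the largest $r$, for all $j$. Bounding each distance that involves a point of $S^*\setminus B$ by the path through $o$, we get
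\[
W(S^*)\le W(S^*\cap B)+k\,r(F)+\eps k^2\Delta .
\]

The diameter of $B$ is at most $2\Delta/\eps$. Rescale $B$ and apply Proposition~\ref{prop:additive} with quotas $k_j-f_j$ and error parameter $\eps^2$. This gives $S_1\subseteq B$ with
\[
\rho'W(S_1)\ge W(S^*\cap B)-2\eps k^2\Delta .
\]
The set $S=S_1\cup F$ is feasible. By the triangle inequality and~\eqref{eq:radius},
\begin{align*}
W(S)&\ge W(S_1)+\sum_{x\in F,\ z\in S_1}\bigl(r(x)-r(z)\bigr)\\
&=W(S_1)+k\,r(F)-|F|\,r(S)\ \ge\ W(S_1)+k\,r(F)-5\eps k^2\Delta .
\end{align*}
Since $1\le\rho'\le4$, we conclude that
\[
\rho'W(S)\ge W(S^*)-23\eps k^2\Delta=(1-46\eps)W(S^*).
\]
One run succeeds with probability at least $n^{-O(1)}$. We return the best feasible set from polynomially many runs, and rescale $\eps$.
\end{proof}

\section{Application 1: When the Factor 2 Is Optimal}\label{sec:two}

A \emph{$(1,2)$-metric} is a finite metric whose nonzero distances are $1$ or $2$. These are the hard instances in~\cite{Gao}. We say that $\M$ \emph{robustly excludes} a finite metric if that metric is not in $\M_\delta$ for some $\delta>0$.

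\begin{theorem}\label{thm:two}
If $\M$ robustly excludes some $(1,2)$-metric, then there are $\delta>0$ and $c<2$ such that $k$-dispersion has a randomized polynomial-time $c$-approximation on $\M_\delta$. Otherwise, assuming randomized ETH, there are no such $\delta$ and $c$.
\end{theorem}

\begin{proof}
The second statement follows from the reduction of~\cite{Gao} from Theorem~\ref{thm:dks}, since that reduction produces $(1,2)$-metrics. For the first statement, by Theorem~\ref{thm:main} it suffices to show that a class with $\rho(\M)=2$ robustly excludes no $(1,2)$-metric.

Fix $t\ge5$. For $\gamma>0$, take an occurring template with $\bar U\ge(2-\gamma)\bar L$. The slacks $L_{ac}+L_{cb}-U_{ab}$ are nonnegative by~\eqref{eq:triangle}, and their average is at most $\gamma\bar L$. Choose parts $a_1,\dots,a_t$ independently and uniformly. The total slack over triples of distinct positions has expectation at most $t^3\gamma\,\E L_{a_1a_2}$. So for some choice of parts, every such slack is at most $t^3\gamma\max_{i\ne j}L_{a_ia_j}$.

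Rescale so that this maximum is $1$, and let $\gamma\to0$ along a convergent subsequence. The limits $l_{ij}$ and $u_{ij}$ of $L_{a_ia_j}$ and $U_{a_ia_j}$ satisfy
\[
u_{ij}=l_{ir}+l_{rj}\qquad\text{for all distinct }i,j,r.
\]
Hence $2l_{ir}=u_{ij}+u_{ij'}-u_{jj'}$ for all distinct $i,r,j,j'$. The right side does not involve $r$, and $t\ge5$. So $l_{ir}=l_{ir'}$ for all $r,r'\ne i$. By symmetry all $l_{ij}$ are equal. Therefore $l_{ij}=1$ and $u_{ij}=2$.

For small $\gamma$ we thus have $U_{a_ia_j}>L_{a_ia_j}$, so the parts $a_i$ are distinct. Taking one vertex from each of them realizes any $(1,2)$-metric on $t$ points with arbitrarily small distortion.
\end{proof}

For example, consider any family of normed spaces with a common modulus of uniform convexity. In such spaces, two approximate midpoints of the same pair of points are close to each other. The family therefore robustly excludes the shortest-path metric of the $4$-cycle. So it admits a ratio below $2$, independently of the dimension.

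\section{Application 2: Approximation Schemes}\label{sec:ptas}

Say that $\M$ \emph{encodes bipartite graphs} if a template with two parts and $L_{12}<U_{12}$ occurs in it. Restricting an occurring template to two of its parts gives an occurring template. So $\rho(\M)>1$ exactly when $\M$ encodes bipartite graphs. Theorem~\ref{thm:main} and Lemma~\ref{lem:hard} now give a dichotomy.

\begin{theorem}\label{thm:ptas}
If $\M$ does not encode bipartite graphs, then dispersion with quotas on any constant number of groups has a randomized polynomial-time approximation scheme on $\M_0$. Otherwise, assuming randomized ETH, there is $c>1$ such that for every $\delta>0$ the problem with two groups has no randomized polynomial-time $c$-approximation on $\M_\delta$.
\end{theorem}

\begin{theorem}\label{thm:examples}
The following classes have $\rho=1$, and hence have such a scheme:
\begin{enumerate}
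\item the spaces $\ell_p$ of all dimensions, for fixed $1\le p<\infty$;
\item the shortest-path metrics of $K_t$-minor-free graphs with positive edge lengths, for fixed $t$.
\end{enumerate}
\end{theorem}

Irrational distances may be rounded to rational ones, since Theorem~\ref{thm:main} tolerates a small distortion.

\begin{proof}
Suppose that a template with two parts and $L_{12}<U_{12}$ occurs.

For the first class, we use two known facts. A metric space whose finite subsets embed in $\ell_p$ with distortion arbitrarily close to $1$ embeds isometrically in an $L_p$ space, by taking an ultraproduct~\cite{DK}. Moreover, $L_p$ is \emph{stable}~\cite{KM}: bounded sequences $(x_i)$ and $(y_j)$ in $L_p$ satisfy
\[
\lim_i\lim_j\|x_i-y_j\|=\lim_j\lim_i\|x_i-y_j\|
\]
whenever both sides exist. Apply the template to the infinite bipartite graph in which $x_i$ and $y_j$ are adjacent exactly when $i<j$. By the first fact, the resulting bounded metric embeds isometrically in an $L_p$ space. The two iterated limits are $U_{12}$ and $L_{12}$, which contradicts stability.

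For the second class, we may assume $t\ge4$. The balls of an unweighted $K_t$-minor-free graph have VC-dimension at most $t-1$~\cite{CEV,BT}. Apply the template to a bipartite graph with $t$ vertices in the first part, and one vertex in the second part for each possible neighborhood. Realize it with small distortion in a $K_t$-minor-free graph. By approximating the lengths by rationals and subdividing edges, we may take this graph to be unweighted, and it remains $K_t$-minor-free. Balls of radius $(L_{12}+U_{12})/2$, suitably rescaled, around the points of the second part then shatter the $t$ points of the first part. This is a contradiction.
\end{proof}

\section{Application 3: Ptolemaic Metrics}\label{sec:ptolemy}

A metric is \emph{Ptolemaic} if all points $x,y,x',y'$ satisfy
\[
d(x,y)\,d(x',y')\le d(x,x')\,d(y,y')+d(x,y')\,d(y,x').
\]
Every CAT(0) space is Ptolemaic~\cite{FLS}. For this class, the threshold lies strictly between $1$ and $2$, and the lower bound needs neither quotas nor distortion.

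\begin{theorem}\label{thm:ptolemy}
For every $\eps>0$, $k$-dispersion on Ptolemaic metrics has a randomized polynomial-time $(\sqrt2+\eps)$-approximation, even with quotas on a constant number of groups. Assuming randomized ETH, it has no randomized polynomial-time $(\sqrt2-\eps)$-approximation, even without quotas.
\end{theorem}

\begin{proof}
Ptolemy's inequality is preserved under rescaling and limits. So it holds in $d_G$ for every occurring template. Take distinct vertices $x,y,x',y'$ in parts $a,b,c,e$. Let the only edges be $xy$ and $x'y'$, omitting either one if its ends lie in the same part. Then
\[
U_{ab}U_{ce}\le L_{ac}L_{be}+L_{ae}L_{bc}.
\]
Averaging over independent uniform $a,b,c,e$ gives $\bar U^2\le2\bar L^2$. Hence $\rho\le\sqrt2$, and Theorem~\ref{thm:main} gives the algorithm.

For the lower bound, fix a rational $\lambda$ with $\max\{1,\sqrt2-\eps\}<\lambda<\sqrt2$. Every metric with nonzero distances in $\{1,\lambda\}$ is Ptolemaic, since $\lambda^2\le1+1$. Given an instance $(G,\kappa)$ of Theorem~\ref{thm:dks}, give edges length $\lambda$ and non-edges length $1$, and set $k=\kappa$. The optimum is $\lambda\binom k2$ in the first case and at most $(1+\eta)\binom k2$ in the second. Taking $\eta$ small completes the proof.
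\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the patterns of distances that a class of metrics can realize determine how well dispersion with quotas can be approximated on it, assuming randomized ETH and allowing arbitrarily small distortion. Three questions remain open.
\begin{itemize}
\item Without quotas, $\rho(\M)$ is an upper bound on the threshold. We proved it tight when $\rho(\M)\in\{1,2\}$ and for Ptolemaic metrics. What is the threshold without quotas for a general class?
\item Does Theorem~\ref{thm:main} extend to an unbounded number of groups, or to arbitrary matroids? Can the running time be made practical for the classes in Theorem~\ref{thm:examples}?
\item Our algorithm reads the whole metric. Which access to an exponentially large space of solutions, as in~\cite{Gao}, suffices to attain the ratio $\rho(\M)+\eps$?
\end{itemize}

\begin{thebibliography}{99}
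\small
\bibitem{AMT} Z.~Abbassi, V.~S. Mirrokni, and M.~Thakur. Diversity maximization under matroid constraints. In \emph{KDD}, 2013.
\bibitem{ACLM} A.~Abboud, V.~Cohen-Addad, E.~Lee, and P.~Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. arXiv:2203.01857, 2022.
\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 58, 1999.
\bibitem{BG} B.~Birnbaum and K.~J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. \emph{Algorithmica}, 55, 2009.
\bibitem{BJLY} A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. \emph{ACM Trans. Algorithms}, 13, 2017.
\bibitem{BT} N.~Bousquet and S.~Thomass\'e. VC-dimension and Erd\H{o}s--P\'osa property. \emph{Discrete Math.}, 338, 2015.
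\bibitem{CEM} A.~Cevallos, F.~Eisenbrand, and S.~Morell. Diversity maximization in doubling metrics. arXiv:1809.09521, 2018.
\bibitem{CEZ16} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen. Max-sum diversity via convex programming. In \emph{SoCG}, 2016. arXiv:1511.07077.
\bibitem{CEZ19} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen. An improved analysis of local search for max-sum diversification. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{CEV} V.~Chepoi, B.~Estellon, and Y.~Vax\`es. Covering planar graphs with a fixed number of balls. \emph{Discrete Comput. Geom.}, 37, 2007.
\bibitem{DK} D.~Dacunha-Castelle and J.-L. Krivine. Applications des ultraproduits \`a l'\'etude des espaces et des alg\`ebres de Banach. \emph{Studia Math.}, 41, 1972.
\bibitem{EB} F.~Engelhardt and C.~B\"using. Diversity of solutions in mathematical optimisation. arXiv:2612.05578, 2026.
\bibitem{FLS} T.~Foertsch, A.~Lytchak, and V.~Schroeder. Nonpositive curvature and the Ptolemy inequality. \emph{Int. Math. Res. Not.}, 2007.
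\bibitem{FS} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Structures Algorithms}, 38, 2011.
\bibitem{Gao} J.~Gao, M.~Goswami, Karthik C.~S., M.-T. Tsai, S.-Y. Tsai, and H.-T. Yang. Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028, 2022.
\bibitem{Hanaka} T.~Hanaka, M.~Kiyomi, Y.~Kobayashi, Y.~Kobayashi, S.~Kumabe, K.~Kurita, and Y.~Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940.
\bibitem{HRT} R.~Hassin, S.~Rubinstein, and A.~Tamir. Approximation algorithms for maximum dispersion. \emph{Oper. Res. Lett.}, 21, 1997.
\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.
\bibitem{KS} J.~Koml\'os and M.~Simonovits. Szemer\'edi's regularity lemma and its applications in graph theory. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol.~2, 1996.
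\bibitem{KM} J.-L. Krivine and B.~Maurey. Espaces de Banach stables. \emph{Israel J. Math.}, 39, 1981.
\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{STOC}, 2017.
\bibitem{NR} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Simple proof of the existence of restricted Ramsey graphs by means of a partite construction. \emph{Combinatorica}, 1, 1981.
\bibitem{Rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.
\bibitem{RRT} S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi. Heuristic and special case algorithms for dispersion problems. \emph{Oper. Res.}, 42, 1994.
\end{thebibliography}

\end{document}
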